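\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\AG}{AG}

\title{Convergence Rates of Open-Loop Primal-Dual Methods for Separable Convex Optimization Problems:\\ The Cubic Price of an Unknown Condition Number}
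\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inertial primal-dual dynamics solve smooth convex problems with linear equality constraints at the rate $\cO(t^{-2})$, using coefficients that depend only on time. We determine what becomes of this rate for splitting algorithms whose coefficients are likewise fixed in advance. We construct an explicit method whose objective error and constraint violation are $\cO(N^{-2})$ after $N$ matrix-vector products. It needs neither strong convexity nor the condition number $\chi$ of the constraint matrix, and it reaches accuracy $\varepsilon$ with $\cO(\chi^{3}\varepsilon^{-1/2})$ products, up to a power of $\log\chi$. We prove that no method with prescribed coefficients can lower the exponent $3$, even for two scalar variables. The exponent $1$ suffices if $\chi$ is known, or if the method may compare objective values. The same cubic law holds for decentralized optimization with an unknown spectral gap, and for proximal splitting with an unknown smoothness constant.
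\end{abstract}

\section{Introduction}

\subsection{Problem statement}
All spaces below are Euclidean, and $\lesssim$ denotes an inequality up to an absolute constant. We study the problem
\begin{equation}\label{eq:P}
\min\ f(x)+g(y)\qquad\text{s.t.}\quad Ax+By=b,
\end{equation}
where $f:\R^{n_1}\to\R$ and $g:\R^{n_2}\to\R$ are convex with Lipschitz gradients and $b\in\R^m$. Put $z=(x,y)$, $F(z)=f(x)+g(y)$, $K=[A\ B]$, $\cF=\{z:Kz=b\}$ and
\[
\cL_\rho(z,\lambda)=F(z)+\langle\lambda,Kz-b\rangle+\frac\rho2\|Kz-b\|^2 .
\]
We take upper bounds on the Lipschitz constant of $\nabla F$ and on $\|K\|$ as given, and we scale both to $1$. For $\chi\ge1$, let $\cP(\chi)$ be the class of solvable problems, of any dimension, for which
\[
\nabla F\text{ is $1$-Lipschitz and the nonzero singular values of $K$ lie in }[1/\chi,1].
\]
Every normalized solvable problem belongs to some $\cP(\chi)$.

Let $z^*$ be the solution of least norm, let $F^*=F(z^*)$, and let $\lambda^*\in\ran K$ satisfy $\nabla F(z^*)+K^\top\lambda^*=0$. Methods start at the origin, and the size $R$ of the problem is defined by $R^2=\|z^*\|^2+\|\nabla F(z^*)\|^2$. Thus $\|\lambda^*\|\le\chi R$. The Lagrangian gap
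\[
D(z)=F(z)-F^*+\langle\lambda^*,Kz-b\rangle=F(z)-F^*-\langle\nabla F(z^*),z-z^*\rangle
\]
is nonnegative. We use two measures of error:
\[
\cG(z)=D(z)+\frac12\|Kz-b\|^2,\qquad \cE(z)=|F(z)-F^*|+R\|Kz-b\| .
\]

He, Hu and Fang \cite{HHF} associated with \eqref{eq:P} the inertial system
\begin{equation}\label{eq:dyn}
\begin{cases}
\ddot z+\gamma(t)\dot z=-\nabla_z\cL_1(z,\lambda+\delta(t)\dot\lambda),\\
\ddot\lambda+\gamma(t)\dot\lambda=\nabla_\lambda\cL_1(z+\delta(t)\dot z,\lambda).
\end{cases}
\end{equation}
For $\gamma(t)=\alpha/t$ with $\alpha\ge3$ and a suitable $\delta(t)$ proportional to $t$, they proved $\cG(z(t))=\cO(t^{-2})$. The system treats the blocks separately, inverts no matrix, and does not use $\chi$. We ask whether an algorithm with these three properties can have the same rate, and at what cost.

\begin{definition}\label{def:ol}
An \emph{open-loop scheme} keeps three lists of vectors, in $\R^{n_1}$, $\R^{n_2}$ and $\R^m$, which are initially $\{0\}$, $\{0\}$ and $\{0,b\}$. It executes finitely many instructions of two kinds.
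\begin{itemize}
\item A \emph{local step} appends to a list a linear combination of its members, or appends one of $\nabla f(x)$, $\prox_{\tau f}(x)$, $\nabla g(y)$, $\prox_{\tau g}(y)$ for a stored $x$ or $y$.
\item A \emph{round} appends products $Ax$, $By$, $A^\top\lambda$, $B^\top\lambda$ of vectors stored before that round.
\end{itemize}
The output is a designated stored pair $(x,y)$. The instructions and the scalars in them do not depend on the problem. An \emph{open-loop method} is a sequence of such schemes, the $N$th of which uses at most $N$ rounds.
\end{definition}

The definition covers every explicit Runge--Kutta or multistep discretization of \eqref{eq:dyn}, with any damping, extrapolation, time scaling and prescribed step sizes. It also covers the primal-dual hybrid gradient method and linearized ADMM with prescribed parameters, momentum and restarts. For a method with outputs $z_N$, define
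\[
C_\cE(\chi)=\limsup_{N\to\infty}\ N^2\sup_{\cP(\chi),\ R>0}\frac{\cE(z_N)}{R^2},
\]
and define $C_\cG(\chi)$ in the same way. Our main result has two parts. There are open-loop methods such that, for all $\chi\ge1$ at once,
\begin{equation}\label{eq:mainup}
C_\cG(\chi)\lesssim\chi^4(1+\log\chi)^3,\qquad\text{respectively}\qquad C_\cE(\chi)\lesssim\chi^6(1+\log\chi)^3 .
\end{equation}
Conversely, for every open-loop method and every $\chi\ge2$,
\begin{equation}\label{eq:mainlow}
C_\cG(1)\,C_\cG(\chi)\ge(\chi/40)^4,\qquad C_\cE(1)^2\,C_\cE(\chi)\ge(\chi/40)^6,
\end{equation}
whenever the constants involved are finite. So the accelerated rate survives discretization. However, as $\varepsilon\to0$, the accuracy $\cE\le\varepsilon R^2$ costs about $\chi^3\varepsilon^{-1/2}$ rounds, against $\chi\varepsilon^{-1/2}$ when $\chi$ is known.

\subsection{Historical presentation}
Su, Boyd and Cand\`es \cite{SBC} identified the continuous limit of Nesterov's method. Zeng, Lei and Chen \cite{ZLC} gave a primal-dual version for linear constraints, and \cite{HHF} treated separable problems with general damping. Attouch et al.\ \cite{ACFR} added time scaling. Bo\c t and Nguyen \cite{BN} obtained $\cO(t^{-2})$ for the objective error and the constraint violation, together with convergence of trajectories. He et al.\ \cite{HHXF1} recently obtained $o(t^{-2})$ rates.

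Discrete methods with rate $\cO(k^{-2})$ or $o(k^{-2})$ are given in \cite{Xu,HHF2,BCN,HHXF2}. Their iterations solve subproblems containing a quadratic term in $Kz$ with a growing weight. This term couples the blocks, so the rates count subproblems rather than products with $K$. For explicit methods the usual rate is $\cO(1/N)$, and Ouyang and Xu \cite{OX} showed that it is optimal uniformly over all matrices. Their hard matrices become worse conditioned as $N$ grows, so their theorem leaves room for a faster rate on each fixed matrix.

When $\chi$ is known, faster rates follow from Chebyshev preconditioning and related devices. See \cite{Scaman,Salim} for strongly convex objectives, \cite{LFYL,XTSS} for convex objectives on networks, and \cite{CSR,LG} for recent direct accelerations. In decentralized optimization $\chi^{-2}$ is the spectral gap of the network, and parameters that do not depend on it are a recognized goal. Such parameters give $\cO(\log N/N)$ in \cite{JXM} and a nonaccelerated rate in \cite{LSY}. We know of no published open-loop method for which $C_\cG(\chi)$ or $C_\cE(\chi)$ is finite for every $\chi$.

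Lower bounds through polynomial approximation go back to work of Nemirovsky \cite{Nem}. Arjevani and Shamir \cite{AS} developed them for unconstrained methods with problem-independent coefficients, which they call oblivious. Definition \ref{def:ol} is a primal-dual version of their model. Our argument uses a polynomial in the coupling between the blocks, and it relates the errors of one method on two classes. Our upper bound is built from the inexact method of multipliers \cite{Rock,LM} and a least-squares multiplier estimate. Its distinctive feature is that the penalties decrease.

\subsection{Organization}
Section \ref{sec:up} constructs the method and proves \eqref{eq:mainup}. Section \ref{sec:low} proves \eqref{eq:mainlow} and shows that a final comparison of objective values removes the polynomial loss. Sections \ref{sec:net} and \ref{sec:prox} carry both bounds over to networks and to proximal splitting. Standard tools are collected in the appendix.

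\section{Convergence rates of a scheme with decreasing penalties}\label{sec:up}

Throughout this section the problem belongs to $\cP(\chi)$. For $\rho\ge1$, the gradient of $\cL_\rho(\cdot,\lambda)$ is $2\rho$-Lipschitz. Let $\AG(\rho,\lambda,k)$ be the result of $k\ge1$ steps of the accelerated method of Lemma \ref{le:AG}, with $\Phi=\cL_\rho(\cdot,\lambda)$, $\psi=0$ and $\Lambda=2\rho$. Put $z=\AG(\rho,\lambda,k)$ and $r=Kz-b$. Comparing $z$ with $z^*$ in that lemma gives
\begin{equation}\label{eq:inner}
D(z)+\langle\lambda-\lambda^*,r\rangle+\frac\rho2\|r\|^2\le\frac{4\rho R^2}{k^2}.
\end{equation}
This does not require $\cL_\rho(\cdot,\lambda)$ to attain its infimum.

For each integer $d\ge1$, Lemma \ref{le:fejer} provides a polynomial $Q_d$ of degree $d-1$ with $Q_d(0)=1$ and
\begin{equation}\label{eq:Q}
0\le Q_d(t)\le\min\Big\{1,\frac1{d^2t}\Big\},\qquad 1-Q_d(t)\le d^2t\qquad(0<t\le1).
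\end{equation}
Let $S_d$ be the polynomial $(1-Q_d(t))/t$. A \emph{stage of degree $d$ and length $k$} uses the penalty $\rho=d^2$ and maps $\lambda$ to $\lambda^+$ by
\begin{equation}\label{eq:stage}
\begin{cases}
z=\AG(\rho,\lambda,k),\\
\tilde\lambda=\lambda+\rho(Kz-b),\\
\lambda^+=\tilde\lambda-S_d(KK^\top)K\big(\nabla F(z)+K^\top\tilde\lambda\big).
\end{cases}
\end{equation}

\begin{proposition}\label{pr:stage}
If $\lambda\in\ran K$, then $\lambda^+\in\ran K$ and
\begin{equation}\label{eq:rec}
\|\lambda^+-\lambda^*\|^2\le\min\Big\{1,\frac{\chi^2}{d^2}\Big\}\Big(\|\lambda-\lambda^*\|^2+\frac{8d^4R^2}{k^2}\Big).
\end{equation}
\end{proposition}

\begin{proof}
Since $b\in\ran K$, both $\tilde\lambda$ and $\lambda^+$ lie in $\ran K$. Put $u=\tilde\lambda-\lambda^*$ and $p=\nabla F(z)-\nabla F(z^*)$. Multiply \eqref{eq:inner} by $2\rho$ and add $\|\lambda-\lambda^*\|^2$ to get
\begin{equation}\label{eq:energy}
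\|u\|^2+2\rho D(z)\le\|\lambda-\lambda^*\|^2+\frac{8\rho^2R^2}{k^2}.
\end{equation}
By Lemma \ref{le:breg}, the left side is at least $\|u\|^2+\rho\|p\|^2$. From $\nabla F(z^*)=-K^\top\lambda^*$ we obtain
\[
\lambda^+-\lambda^*=Q_d(KK^\top)u-S_d(KK^\top)Kp .
\]
Take a singular value decomposition of $K$. For a singular value $\sigma_l>0$, let $u_l$ and $p_l$ be the coordinates of $u$ and $p$ along its left and right singular vectors, and put $q=Q_d(\sigma_l^2)$. By the Cauchy--Schwarz inequality, the corresponding coordinate of $\lambda^+-\lambda^*$ satisfies
\[
\Big(qu_l-\frac{1-q}{\sigma_l}p_l\Big)^2\le\Big(q^2+\frac{(1-q)^2}{\rho\sigma_l^2}\Big)(u_l^2+\rho p_l^2).
\]
Since $1-q\le\rho\sigma_l^2$, the first factor is at most $q^2+1-q\le1$. Since $q\le1/(\rho\sigma_l^2)$, it is also at most
\[
\frac{q+(1-q)^2}{\rho\sigma_l^2}\le\frac{\chi^2}{\rho}.
\]
Summing over $l$ and using \eqref{eq:energy} proves \eqref{eq:rec}.
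\end{proof}

A stage with $d\gg\chi$ contracts strongly but introduces a large error. A stage with $d\ll\chi$ need not contract, but it does not amplify earlier errors and adds little to them. This suggests running the stages in order of decreasing degree.

Fix integers $\nu,T\ge1$. Here $\nu$ is a guess for $\chi$, which may be wrong, and $T$ is a budget. Fix also positive weights with
\begin{equation}\label{eq:w}
\sum_{j\ge0}w_j\le1,\qquad \frac12\le\frac{w_{j+1}}{w_j}\le2 .
\end{equation}
Put $d_j=2^j\nu$. Let $J$ be the largest index with $d_J\le T$, and let $J=-1$ if $\nu>T$. The scheme is
\begin{equation}\label{eq:scheme}
\begin{cases}
\lambda_{J+1}=0,\\
\lambda_j=\text{the stage of degree $d_j$ and length $\lceil w_jT\rceil$ applied to }\lambda_{j+1},\quad j=J,\dots,0,\\
\bar z=\AG(\nu^2,\lambda_0,T),\\
\hat z=\bar z-K^\top S_T(KK^\top)(K\bar z-b).
\end{cases}
\end{equation}
It is open-loop and uses no proximal maps. Since $J+1\le T$, it takes at most $3T$ accelerated steps, each costing two rounds. The multiplier updates cost at most $\sum_j2d_j\le4T$ rounds, and the last line costs at most $2T$. In total there are at most $12T$ rounds, each a single product with $K$ or $K^\top$, and at most $4T$ evaluations of $\nabla F$.

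\begin{theorem}\label{th:up}
Let the problem belong to $\cP(\chi)$, and let the weights satisfy \eqref{eq:w}. Let $i\ge0$ be the least index with $d_i\ge\chi$, and put
\[
\Delta=\frac{d_i^2R}{\nu w_iT}.
\]
Then \eqref{eq:scheme} satisfies the following estimates:
\begin{itemize}
\item[(a)] $\|\lambda_0-\lambda^*\|\le37\,\nu\Delta$.
\item[(b)] $\cG(\bar z)\le3000\,\Delta^2$.
\item[(c)] $\dist(\hat z,\cF)\le75\min\{\chi^2/T,\ \chi^3/T^2\}\,\Delta/\nu$.
\item[(d)] $\cE(\hat z)\le9000\,(d_i/\nu)^2\Delta^2$.
\end{itemize}
\end{theorem}

\begin{proof}
(a): Put $q_j=\min\{1,\chi^2/d_j^2\}$. Iterating \eqref{eq:rec} from $\|\lambda_{J+1}-\lambda^*\|\le\chi R$ gives
\begin{equation}\label{eq:unroll}
\|\lambda_0-\lambda^*\|^2\le\chi^2R^2\prod_{l=0}^Jq_l+\frac{8R^2}{T^2}\sum_{j=0}^J\frac{d_j^4}{w_j^2}\prod_{l=0}^jq_l .
\end{equation}
If $J\ge0$, then $d_J>T/2$ and so $q_J\le4\chi^2/T^2$. If $J=-1$, then $d_i\ge\nu>T$. In both cases the first term is at most $4d_i^4R^2/T^2\le4\nu^2\Delta^2$.

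By \eqref{eq:w}, $w_j\ge2^{-|j-i|}w_i$. For $j=i-h$ with $h\ge0$, the $j$th summand is therefore at most $4^{-h}d_i^4/w_i^2$. For $j=i+h$ with $h\ge1$, we also use $q_{i+l}\le4^{-l}$ and bound the summand by
\[
16^h\,4^h\,2^{-h(h+1)}\frac{d_i^4}{w_i^2}=2^{h(5-h)}\frac{d_i^4}{w_i^2}.
\]
Now $\sum_{h\ge0}4^{-h}+\sum_{h\ge1}2^{h(5-h)}<163$ and $4+8\cdot163<37^2$. This proves (a).

(b): Put $r=K\bar z-b$. Apply \eqref{eq:inner} with $\rho=\nu^2$ and $k=T$, and use
\[
\langle\lambda_0-\lambda^*,r\rangle\ge-\frac{\|\lambda_0-\lambda^*\|^2}{\nu^2}-\frac{\nu^2}4\|r\|^2 .
\]
Since $\nu R/T\le\Delta$, part (a) yields
\begin{equation}\label{eq:last}
D(\bar z)+\frac{\nu^2}4\|r\|^2\le1373\,\Delta^2 .
\end{equation}
This gives (b), and also $\|r\|\le75\Delta/\nu$.

(c): We have $K\hat z-b=Q_T(KK^\top)r$ with $r\in\ran K$. Hence
\[
\dist(\hat z,\cF)\le\|r\|\max_{1/\chi\le\sigma\le1}\frac{Q_T(\sigma^2)}{\sigma}.
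\]
By \eqref{eq:Q}, $Q_T(\sigma^2)$ is bounded by both $(T\sigma)^{-1}$ and $(T\sigma)^{-2}$. This proves (c).

(d): Since $0\le\sigma S_T(\sigma^2)\le1/\sigma$, we have $\|\hat z-\bar z\|\le\chi\|r\|$. Lemma \ref{le:breg} and \eqref{eq:last} give
\begin{equation}\label{eq:Dhat}
D(\hat z)\le2D(\bar z)+\chi^2\|r\|^2\le(2746+5625)(d_i/\nu)^2\Delta^2 .
\end{equation}
If $z'$ is the projection of a point $z$ onto $\cF$, then $\langle\lambda^*,Kz-b\rangle=-\langle\nabla F(z^*),z-z'\rangle$. Therefore
\begin{equation}\label{eq:FD}
|F(z)-F^*-D(z)|\le R\dist(z,\cF),\qquad\|Kz-b\|\le\dist(z,\cF).
\end{equation}
Thus $\cE(\hat z)\le D(\hat z)+2R\dist(\hat z,\cF)$. By (c) and $\chi^2R/(\nu T)\le\Delta$, the last term is at most $150\Delta^2$. Together with \eqref{eq:Dhat}, this proves (d).
\end{proof}

We now apply the theorem to two choices of weights. Given $N\ge12$ rounds, we take $T=\lfloor N/12\rfloor\ge N/24$.

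\medskip
\textbf{Case $w_j=\frac12(j+2)^{-3/2}$.} These weights satisfy \eqref{eq:w}. Since $d_i\le2\max\{\chi,\nu\}$ and $w_i^{-2}=4(i+2)^3$, we obtain the following.

\begin{corollary}\label{co:all}
With these weights, for every $\chi\ge1$ and every problem in $\cP(\chi)$,
\[
\cG(\bar z)\lesssim\frac{\bar\chi^4\ell^3}{\nu^2}\,\frac{R^2}{N^2},\qquad
\cE(\hat z)\lesssim\frac{\bar\chi^6\ell^3}{\nu^4}\,\frac{R^2}{N^2},
\]
where $\bar\chi=\max\{\chi,\nu\}$ and $\ell=1+\log(\bar\chi/\nu)$.
\end{corollary}

The choice $\nu=1$ gives \eqref{eq:mainup}. The informed choice $\nu=\lceil\chi\rceil$ gives $\cO(\chi^2R^2/N^2)$ for both errors.

\medskip
\textbf{Case $w_j=\frac15(2^{-j}+2^{-|j-i_0|})$.} Fix $\chi_0\ge\nu$, and let $i_0$ be the least index with $d_{i_0}\ge\chi_0$. These weights satisfy \eqref{eq:w}, and $w_0,w_{i_0}\ge1/5$. The logarithm then disappears at $\chi_0$.

\begin{corollary}\label{co:two}
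With these weights, $\cG(\bar z)$ and $\cE(\hat z)$ are $\lesssim\nu^2R^2/N^2$ on $\cP(\nu)$. On $\cP(\chi_0)$,
\[
\cG(\bar z)\lesssim\frac{\chi_0^4}{\nu^2}\,\frac{R^2}{N^2},\qquad
\cE(\hat z)\lesssim\frac{\chi_0^6}{\nu^4}\,\frac{R^2}{N^2}.
\]
\end{corollary}

\begin{remark}
The number of rounds need not be chosen in advance. Run \eqref{eq:scheme} for $T=1,2,4,\dots$ and report the last completed output. After $N\ge12$ rounds that output has $T>N/48$. Both corollaries therefore hold at every $N\ge12$ for one infinite recursion.
\end{remark}

\section{Lower bounds for general open-loop schemes}\label{sec:low}

The lower bounds come from the smallest instance of \eqref{eq:P}, with $n_1=n_2=m=1$:
\begin{equation}\label{eq:hard}
\min\ \Big(\frac\mu2x^2-x\Big)+\frac12y^2\qquad\text{s.t.}\quad ax+sy=0,
\end{equation}
where $0<\mu\le1$. Here $K=(a,s)$ and
\begin{equation}\label{eq:Dhard}
D(z)=\frac\mu2(x-x^*)^2+\frac12(y-y^*)^2 .
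\end{equation}
An accurate scheme must move $x$ a long way when $a=0$. The next lemma shows that it does the same for some $|a|\gtrsim1/N$. If $s$ is small, such a coupling makes the true solution much smaller, and the scheme overshoots.

\begin{lemma}\label{le:over}
Suppose that an open-loop scheme with at most $N$ rounds, $N\ge1$, achieves $F(z)-F^*\le\mu R^2/8$ on \eqref{eq:hard} with $(a,s)=(0,1)$. Then for every $s$ there is an $a$ with $\frac1{5N}\le|a|\le\frac12$ for which the output on \eqref{eq:hard} satisfies $|x|\ge\frac1{4\mu}$.
\end{lemma}

\begin{proof}
For $(a,s)=(0,1)$ we have $z^*=(1/\mu,0)$, $\lambda^*=0$, $R=1/\mu$ and $F-F^*=D$. The assumption and \eqref{eq:Dhard} give $|x-1/\mu|\le1/(2\mu)$, so $x\ge1/(2\mu)$. When $a=0$, a round appends only zeros to the first list. Hence this output $x$ is the same for every $s$.

Now fix $s$. The gradients and proximal maps of $f$ and $g$ are affine and do not depend on $a$. By induction, every stored number is a polynomial in $a$ whose degree is at most the number of rounds performed. Thus the output $x(a)$ is a polynomial of degree at most $N$ with $x(0)\ge1/(2\mu)$. The claim follows from Lemma \ref{le:bern}(a).
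\end{proof}

For $(a,s)=(0,1)$, problem \eqref{eq:hard} belongs to $\cP(1)$, and $F-F^*$ is bounded by both $\cG$ and $\cE$. So either error can be used to verify the assumption of the lemma.

\begin{theorem}\label{th:low}
Let $\chi\ge2$ and $0<\varepsilon_1\le\varepsilon_\chi$. Consider an open-loop scheme with at most $N$ rounds and output $z$.
\begin{itemize}
\item[(a)] Suppose that $\cG(z)\le\varepsilon_1R^2$ on $\cP(1)$ and $\cG(z)\le\varepsilon_\chi R^2$ on $\cP(\chi)$. If $N\ge\chi$, then
\[
\varepsilon_1\,\varepsilon_\chi\ge\Big(\frac{\chi}{40N}\Big)^4 .
\]
\item[(b)] Suppose that $\cE(z)\le\varepsilon_1R^2$ on $\cP(1)$ and $\cE(z)\le\varepsilon_\chi R^2$ on $\cP(\chi)$. If $N\ge\chi^2$ and $\varepsilon_\chi\le\chi^{-2}$, then
\[
\varepsilon_1^2\,\varepsilon_\chi\ge\Big(\frac{\chi}{40N}\Big)^6 .
\]
\end{itemize}
It is enough that the assumed bounds hold for the problems \eqref{eq:hard} with $s>0$ in these classes.
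\end{theorem}

\begin{proof}
Put $X=(5N/\chi)^2\ge1$, so that $(\chi/(40N))^2=1/(64X)$. If $\varepsilon_1>1/(64X)$, both claims follow from $\varepsilon_\chi\ge\varepsilon_1$. Otherwise put
\[
\mu=8\varepsilon_1\le\frac1{8X},\qquad s=\frac1\chi,
\]
and take $a$ from Lemma \ref{le:over}. The resulting problem is in $\cP(\chi)$, because $\chi^{-2}\le a^2+s^2\le1$. Its solution and multiplier are
\[
x^*=\frac1{\mu+\chi^2a^2},\qquad y^*=-\chi ax^*,\qquad\lambda^*=\frac{1-\mu x^*}a .
\]
Since $|a|\ge1/(5N)$ and $\nabla F(z^*)=(\mu x^*-1,y^*)$, we have
\[
0<x^*\le X,\qquad|y^*|\le\sqrt X,\qquad|\lambda^*|\le5N,\qquad R^2\le X^2+2X+1\le4X^2 .
\]
Moreover $x^*\le1/(8\mu)$ and $|x|\ge1/(4\mu)$. Therefore
\begin{equation}\label{eq:miss}
|x-x^*|\ge\frac1{8\mu}=\frac1{64\varepsilon_1}.
\end{equation}

(a): By \eqref{eq:Dhard} and \eqref{eq:miss},
\[
4X^2\varepsilon_\chi\ge D(z)\ge\frac1{128\mu}=\frac1{1024\varepsilon_1}.
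\]
This is the inequality $\varepsilon_1\varepsilon_\chi\ge(64X)^{-2}$.

(b): Put $r=ax+sy$. The assumption gives $|r|\le2X\varepsilon_\chi$ and $|F(z)-F^*|\le4X^2\varepsilon_\chi$. Since $N\ge\chi^2$, we have $|\lambda^*|\le X$. Hence $D(z)\le6X^2\varepsilon_\chi$, and \eqref{eq:Dhard} gives $|y-y^*|\le X\sqrt{12\varepsilon_\chi}$. From $r=a(x-x^*)+(y-y^*)/\chi$ and \eqref{eq:miss} we get
\[
\frac1{5N}\cdot\frac1{64\varepsilon_1}\le2X\varepsilon_\chi+\frac{X\sqrt{12\varepsilon_\chi}}\chi\le\frac{6X\sqrt{\varepsilon_\chi}}\chi,
\]
where the last step uses $\sqrt{\varepsilon_\chi}\le1/\chi$. Since $5N/\chi=\sqrt X$, this yields
\[
\varepsilon_1\sqrt{\varepsilon_\chi}\ge\frac1{384X^{3/2}}\ge(64X)^{-3/2}.
\]
Squaring proves (b).
\end{proof}

\begin{corollary}\label{co:front}
Every open-loop method satisfies \eqref{eq:mainlow} whenever the constants involved are finite. Moreover, if $C_\cE(1)<\infty$, there is an integer $\nu\ge1$ such that
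\[
C_\cE(\chi)\gtrsim\frac{\max\{\chi,\nu\}^6}{\nu^4}\qquad\text{for all }\chi\ge2 .
\]
The same statement holds for $C_\cG$, with $\max\{\chi,\nu\}^4/\nu^2$ on the right.
\end{corollary}

\begin{proof}
Write $C$ for either constant. For $\eta>0$ and large $N$, apply Theorem \ref{th:low} with $\varepsilon_1=(C(1)+\eta)/N^2$ and $\varepsilon_\chi=(C(\chi)+\eta)/N^2$. Letting $\eta\to0$ gives \eqref{eq:mainlow}.

Now take $\nu=\max\{1,\lceil C(1)^{1/2}\rceil\}$. For $\chi\ge\nu$, the second claim follows from \eqref{eq:mainlow} and $C(1)\le\nu^2$. For $2\le\chi<\nu$, it follows from $C(\chi)\ge C(1)\ge\nu^2/4$.
\end{proof}

\begin{remark}
Corollaries \ref{co:all} and \ref{co:front} describe the whole trade-off. For any open-loop method, one value of $\nu$ in \eqref{eq:scheme} does as well at all $\chi\ge2$ simultaneously, up to a constant times $\ell^3$. By Corollary \ref{co:two}, the inequalities \eqref{eq:mainlow} are sharp up to an absolute constant at each prescribed $\chi$. The proof of Theorem \ref{th:low} changes only $A$ and $B$, so it remains valid when the coefficients depend arbitrarily on $f$ and $g$.
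\end{remark}

With zero initial data, the energy estimate of \cite{HHF} bounds $\cG(z(t))$ by $c(\|z^*\|^2+\|\lambda^*\|^2)/t^2$, where $c$ does not depend on $\chi$. In discrete time, acceleration and this uniformity exclude each other.

\begin{corollary}\label{co:unif}
Let $0<\varepsilon_1\le\varepsilon_\infty$ and $N\ge1$. Suppose that an open-loop scheme with at most $N$ rounds achieves $\cG\le\varepsilon_1R^2$ on $\cP(1)$, and $\cG\le\varepsilon_\infty(\|z^*\|^2+\|\lambda^*\|^2)$ on every $\cP(\chi)$. Then $\varepsilon_1\varepsilon_\infty\ge(80N)^{-2}$.
\end{corollary}

\begin{proof}
The claim is clear if $\varepsilon_1>1/8$. Otherwise apply Lemma \ref{le:over} with $\mu=8\varepsilon_1$ and $s=0$. Then $z^*=0$ and $|\lambda^*|=1/|a|\le5N$. By \eqref{eq:Dhard}, $25N^2\varepsilon_\infty\ge1/(32\mu)$.
\end{proof}

In particular, an open-loop method with the optimal uniform rate $\cO(1/N)$ cannot have a better rate even on $\cP(1)$.

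We finish this section by showing that the cubic price is caused by the absence of feedback. The device is a logarithmic grid search, as used for restarts in \cite{RA}.

\begin{proposition}\label{pr:feedback}
Take the weights of Corollary \ref{co:all}. For each integer $l$ with $0\le l\le\log_2T$, run \eqref{eq:scheme} with $\nu=2^l$ and budget $T_l=\lceil w_lT\rceil$, obtaining $\hat z_l$. Let $\tilde z$ be an output with the least value of $F$. This uses at most $24T$ rounds. If $\chi\ge2$ and $T\ge\chi^4$, then on $\cP(\chi)$
\[
\cE(\tilde z)\lesssim\chi^2(1+\log\chi)^3\frac{R^2}{T^2}.
\]
\end{proposition}

\begin{proof}
The count follows from $\sum_lT_l\le2T$. Put $\tau=2+\log_2T$. In each run, the quantities of Theorem \ref{th:up} satisfy $d_i/\nu\le2\chi$ and $1/w_i\le2\tau^{3/2}$, and we have $T_l\ge T/(2\tau^{3/2})$. Part (c) of that theorem gives, for every $l$,
\[
\dist(\hat z_l,\cF)\lesssim\frac{\chi^5\tau^6R}{T^3}\lesssim\frac{\chi^2R}{T^2},
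\]
because $\chi^3\le T^{3/4}$ and $\tau^6\lesssim T^{1/4}$. By \eqref{eq:FD}, both $R\|K\tilde z-b\|$ and $F^*-F(\tilde z)$ are $\lesssim\chi^2R^2/T^2$. For $l=\lceil\log_2\chi\rceil$ we have $i=0$, and part (d) gives
\[
F(\tilde z)-F^*\le F(\hat z_l)-F^*\lesssim\frac{\chi^2R^2}{w_l^2T^2}.\qedhere
\]
\end{proof}

\section{The distributed case}\label{sec:net}

Suppose that $n$ agents hold convex functions $f_1,\dots,f_n$ with $1$-Lipschitz gradients and seek a minimizer of their sum. They communicate through a symmetric matrix $W$ with $0\preceq W\preceq I$, whose kernel consists of the constant vectors. A \emph{gossip step} gives agent $i$ the vector $\sum_jW_{ij}\xi_j$, where $\xi_j$ is held by agent $j$. The spectral gap is the least positive eigenvalue of $W$.

We stack the local variables into $z$ and put $F(z)=\sum_if_i(z_i)$, $K=W^{1/2}\otimes I$ and $b=0$. This defines $R$ and $\cE$. Call a scheme \emph{network-independent} if all agents start from $0$ and execute the same fixed sequence of linear combinations, evaluations of their own gradient or proximal map, and gossip steps. Define $C^{\rm net}(\omega)$ like $C_\cE$, with $N$ counting gossip steps and the supremum taken over solvable problems with spectral gap at least $\omega$.

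\begin{theorem}\label{th:net}
The following statements hold:
\begin{itemize}
\item[(a)] There is a network-independent method such that, for all $N\ge12$ and every network with spectral gap at least $\omega$,
\[
\cE(z_N)\lesssim\frac{(1+\log(1/\omega))^3}{\omega^3}\,\frac{R^2}{N^2}.
\]
It uses at most $N$ gossip steps and at most $N$ gradients per agent.
\item[(b)] If $\omega\le1/4$, every network-independent method with $C^{\rm net}(\omega)<\infty$ satisfies
\[
C^{\rm net}(1)^2\,C^{\rm net}(\omega)\ge80^{-6}\omega^{-3}.
\]
This holds already for two agents with quadratic functions on $\R^2$.
\end{itemize}
\end{theorem}

\begin{proof}
(a): Section \ref{sec:up} uses only $F$ and $K$, so Corollary \ref{co:all} applies with $\nu=1$ and $\chi=\omega^{-1/2}$. It remains to avoid the square root of $W$. Write $\mathbf W=W\otimes I$ and store $\pi=K^\top\lambda$ in place of $\lambda$. Then $\nabla_z\cL_\rho=\nabla F(z)+\pi+\rho\mathbf Wz$, and the other operations become
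\[
\tilde\pi=\pi+\rho\mathbf Wz,\qquad
\pi^+=\tilde\pi-\big(I-Q_d(\mathbf W)\big)\big(\nabla F(z)+\tilde\pi\big),\qquad
\hat z=Q_T(\mathbf W)\bar z .
\]
The scheme thus needs at most $6T$ gossip steps.

(b): Given \eqref{eq:hard} with $s>0$, denote its objective by $\phi$ and put $\kappa=a^2+s^2$. Let $O$ be a rotation with $Oe_2=(a,s)^\top/\sqrt\kappa$, and let $\Sigma=\operatorname{diag}(1,-1)$. Define
\[
f_1=\phi\circ O,\qquad f_2=f_1\circ\Sigma,\qquad W=\frac\kappa2\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.
\]
The spectral gap is $\kappa$. Every instruction preserves the relation $\xi_2=\Sigma\xi_1$, and on such pairs a gossip step gives agent $1$ the vector $\kappa e_2e_2^\top\xi_1$. In the variable $O\xi_1$, the instructions therefore act on \eqref{eq:hard}, with each gossip step replaced by a product with $(a,s)^\top(a,s)$. This is an open-loop scheme with at most $2N$ rounds.

The function $f_1+f_2$ is strictly convex and even in its second coordinate. So its minimizer has second coordinate $0$, and $O$ maps it to the solution of \eqref{eq:hard}. Consequently, $F-F^*$, the squared constraint violation and $R^2$ on the network are twice their values for \eqref{eq:hard}. The ratio $\cE/R^2$ is the same for both problems. Apply Theorem \ref{th:low}(b) with $2N$ rounds and $\chi=\omega^{-1/2}$, and pass to the limit as in Corollary \ref{co:front}.
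\end{proof}

\begin{remark}
The accelerated rate is thus available with network-independent parameters, with no logarithm of $N$. The number of gossip steps is of order $\omega^{-3/2}\varepsilon^{-1/2}$, up to a power of $\log(1/\omega)$, and the exponent $3/2$ is optimal over weighted networks. A known gap permits the exponent $1/2$.
\end{remark}

\section{The proximal case}\label{sec:prox}

One might hope to escape the cubic law by minimizing exactly in each block, as ADMM does. We show that the law persists. Take $A=I$, $B=-I$ and $b=0$, so that the problem is to minimize $P=f+g$. The unknown quantity is now the smoothness constant.

For $L\ge1$, let $\cQ(L)$ be the class of solvable problems in which $f$ is convex with an $L$-Lipschitz gradient and $g$ is proper, closed and convex. Put $R^2=\|x^*\|^2+\|\nabla f(x^*)\|^2$, where $x^*$ is the minimizer of least norm, and let $P^*=P(x^*)$. An \emph{open-loop proximal scheme} starts from $0$ and executes a fixed sequence of linear combinations and evaluations of $\nabla f$, $\prox_{\tau f}$ and $\prox_{\tau g}$. This includes ADMM and Douglas--Rachford splitting with any prescribed penalties, relaxation and momentum.

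\begin{theorem}\label{th:prox}
The following statements hold:
\begin{itemize}
\item[(a)] For each $\nu\ge1$ and $N\ge12$ there is an open-loop proximal scheme, with at most $N$ proximal evaluations and no gradients, whose output $y$ satisfies
\[
P(y)-P^*\lesssim\frac{\bar L^3\,(1+\log(\bar L/\nu^2))^3}{\nu^4}\,\frac{R^2}{N^2},\qquad\bar L=\max\{L,\nu^2\},
\]
on $\cQ(L)$ for every $L\ge1$.
\item[(b)] Let $N\ge L$ and $0<\varepsilon_1\le\varepsilon_L$. Suppose that an open-loop proximal scheme uses at most $N$ proximal evaluations of $g$, and achieves $P-P^*\le\varepsilon_1R^2$ on $\cQ(1)$ and $P-P^*\le\varepsilon_LR^2$ on $\cQ(L)$. Then
\[
\varepsilon_1^2\,\varepsilon_L\ge\frac{L^3}{(40N)^6}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
(a): Put $\chi=\sqrt L$ and $\lambda^*=-\nabla f(x^*)\in\partial g(x^*)$. The Lagrangian gap splits as $D(x,y)=D_f(x)+D_g(y)$, where
\[
D_f(x)=f(x)-f(x^*)+\langle\lambda^*,x-x^*\rangle\ge0,\qquad
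D_g(y)=g(y)-g(x^*)-\langle\lambda^*,y-x^*\rangle\ge0 .
\]
Given $\rho$ and $\lambda$, define
\[
\Phi(y)=\min_x\Big\{f(x)+\langle\lambda,x-y\rangle+\frac\rho2\|x-y\|^2\Big\}.
\]
The minimum is attained at $x(y)=\prox_{f/\rho}(y-\lambda/\rho)$. Up to a shift and a constant, $\Phi$ is a Moreau envelope. It is therefore convex, and its gradient $-\lambda-\rho(x(y)-y)$ is $\rho$-Lipschitz.

Let $y$ be the result of $k$ steps of Lemma \ref{le:AG} with $\psi=g$ and $\Lambda=2\rho$. Put $x=x(y)$ and $r=x-y$. Since $\Phi(x^*)\le f(x^*)$, the pair $z=(x,y)$ satisfies \eqref{eq:inner}, and hence \eqref{eq:energy}. We end the stage with $\lambda^+=\lambda+\rho r$, which equals $-\nabla f(x)$. By Lemma \ref{le:breg}, $\|\lambda^+-\lambda^*\|^2\le2LD_f(x)$. So \eqref{eq:energy} gives
\[
\Big(1+\frac\rho L\Big)\|\lambda^+-\lambda^*\|^2\le\|\lambda-\lambda^*\|^2+\frac{8\rho^2R^2}{k^2},
\]
which implies \eqref{eq:rec} for $\rho=d^2$.

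Run the first three lines of \eqref{eq:scheme} with these stages and this inner method, obtaining $\bar z=(x,y)$. This takes at most $7T+1$ proximal evaluations. The proof of \eqref{eq:last} used only \eqref{eq:inner}, \eqref{eq:rec} and $\|\lambda^*\|\le\chi R$, so \eqref{eq:last} remains valid. By Lemma \ref{le:breg},
\[
P(y)-P^*=D_f(y)+D_g(y)\le2D(x,y)+L\|x-y\|^2\le9000\,(d_i/\nu)^2\Delta^2 .
\]
Taking $T=\lfloor N/12\rfloor$ and the weights of Corollary \ref{co:all} proves (a).

(b): Put $X=25N^2/L\ge5N$. We must show that $\varepsilon_1^2\varepsilon_L\ge(64X)^{-3}$. As in Theorem \ref{th:low}, we may assume that $\mu=8\varepsilon_1\le1/(8X)$. On $\R^2$, let
\[
f(u,v)=\frac\mu2u^2-u+\frac L2v^2,
\]
and let $g$ be the indicator function of the line spanned by $e_\vartheta=(\cos\vartheta,\sin\vartheta)$. Then $\prox_{\tau g}=e_\vartheta e_\vartheta^\top$, while $\nabla f$ and $\prox_{\tau f}$ are affine and independent of $\vartheta$. So the first coordinate $u(\vartheta)$ of the output is a $\pi$-periodic trigonometric polynomial of degree at most $2N$.

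For $\vartheta=0$, all three maps act on the coordinates separately, and $u(0)$ does not depend on $L$. The guarantee on $\cQ(1)$ then gives $u(0)\ge1/(2\mu)$, as in Lemma \ref{le:over}. By Lemma \ref{le:bern}(b), there is a $\vartheta$ with $|\sin\vartheta|\ge1/(5N)$ and $|u(\vartheta)|\ge1/(4\mu)$.

For this $\vartheta$ the output has a finite value of $P$, so it equals $te_\vartheta$ with $|t|\ge1/(4\mu)$. Along the line, $P$ has curvature $c=\mu\cos^2\vartheta+L\sin^2\vartheta\ge1/X$. Its minimizer is $t^*=\cos\vartheta/c$, and $|t^*|\le X\le1/(8\mu)$. The two coordinates of $\nabla f(x^*)$ are at most $1$ and $1/|\sin\vartheta|$ in absolute value. Hence $R^2\le X^2+1+25N^2\le3X^2$, and
\[
3X^2\varepsilon_L\ge\frac c2(t-t^*)^2\ge\frac1{2X(64\varepsilon_1)^2}.
\]
This implies the claim.
\end{proof}

\begin{remark}
Accelerated alternating and Douglas--Rachford methods with rate $\cO(LR^2/N^2)$ are given in \cite{GMS} and, for quadratic $f$, in \cite{PSB}. They choose the step size according to $L$. Theorem \ref{th:prox} shows that the rate $\cO(N^{-2})$ needs no problem constant at all, and that the best dependence on $L$ is then cubic, up to logarithms.
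\end{remark}

\section{Conclusion}
The rate $\cO(t^{-2})$ of the inertial primal-dual system \eqref{eq:dyn} can be realized by an explicit, fully split algorithm whose coefficients ignore the conditioning of the constraints. The price is that $\chi$ is replaced by $\chi^3$ in the complexity. No prescribed choice of damping, extrapolation, step sizes or restarts avoids this price, while one comparison of objective values reduces it to a logarithm. The same law governs unknown spectral gaps and unknown smoothness constants.

The upper and lower bounds agree up to an absolute constant at any prescribed $\chi$. For all $\chi$ simultaneously they differ by the factor $(1+\log\chi)^3$ in \eqref{eq:mainup}. We have not determined whether some unbounded factor is necessary there.

\appendix
\section{Some auxiliary results}

The first lemma is a standard form of Nesterov's method; compare \cite{Tseng}. We include the proof because the comparison point need not be a minimizer.

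\begin{lemma}\label{le:AG}
Let $\Phi$ be convex with a $\Lambda$-Lipschitz gradient, let $\psi$ be proper, closed and convex, and put $\Psi=\Phi+\psi$. Set $z_0=v_0=0$, $\theta_k=\frac2{k+2}$, $\alpha_k=\frac{k+1}{2\Lambda}$ and
\begin{gather*}
p_k=(1-\theta_k)z_k+\theta_kv_k,\qquad
v_{k+1}=\prox_{\alpha_k\psi}\big(v_k-\alpha_k\nabla\Phi(p_k)\big),\\
z_{k+1}=(1-\theta_k)z_k+\theta_kv_{k+1}.
\end{gather*}
Then $\Psi(z_k)-\Psi(u)\le2\Lambda\|u\|^2/k^2$ for every $k\ge1$ and every $u\in\operatorname{dom}\psi$.
\end{lemma}

\begin{proof}
Let $h_k(z)=\Phi(p_k)+\langle\nabla\Phi(p_k),z-p_k\rangle+\psi(z)$. This function is convex and bounded above by $\Psi$. Since $z_{k+1}-p_k=\theta_k(v_{k+1}-v_k)$,
\[
\Psi(z_{k+1})\le(1-\theta_k)\Psi(z_k)+\theta_kh_k(v_{k+1})+\frac{\Lambda\theta_k^2}2\|v_{k+1}-v_k\|^2,
\]
where the first term is absent for $k=0$. The point $v_{k+1}$ minimizes $h_k+\|\cdot-v_k\|^2/(2\alpha_k)$, so
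\[
h_k(v_{k+1})\le\Psi(u)+\frac1{2\alpha_k}\big(\|v_k-u\|^2-\|v_{k+1}-u\|^2-\|v_{k+1}-v_k\|^2\big).
\]
Combine the two inequalities, use $\Lambda\theta_k\alpha_k\le1$, and multiply by $(k+1)(k+2)$. It follows that
\[
k(k+1)\big(\Psi(z_k)-\Psi(u)\big)+2\Lambda\|v_k-u\|^2
\]
is nonincreasing in $k$, with initial value $2\Lambda\|u\|^2$.
\end{proof}

\begin{lemma}\label{le:breg}
Let $h$ be convex with an $L$-Lipschitz gradient, and put $D_h(z)=h(z)-h(z^*)-\langle\nabla h(z^*),z-z^*\rangle$. Then
\[
\|\nabla h(z)-\nabla h(z^*)\|^2\le2LD_h(z),\qquad D_h(z')\le2D_h(z)+L\|z'-z\|^2 .
\]
\end{lemma}

\begin{proof}
The first inequality is in \cite[Theorem 2.1.5]{Nes}. For the second, start from
\[
D_h(z')\le D_h(z)+\langle\nabla D_h(z),z'-z\rangle+\frac L2\|z'-z\|^2,
\]
and apply Young's inequality and the first inequality to the middle term.
\end{proof}

\begin{lemma}\label{le:fejer}
The normalized Fej\'er kernel $Q_d(\sin^2\vartheta)=\big(\frac{\sin d\vartheta}{d\sin\vartheta}\big)^2$ defines a polynomial of degree $d-1$ which satisfies $Q_d(0)=1$ and \eqref{eq:Q}.
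\end{lemma}

\begin{proof}
Put $t=\sin^2\vartheta$. The definition gives $0\le Q_d(t)\le1/(d^2t)$. The identity
\[
Q_d(t)=d^{-2}\sum_{k,l=1}^d\cos\big(2(k-l)\vartheta\big)
\]
shows that $Q_d$ is a polynomial of degree $d-1$ in $\cos2\vartheta=1-2t$, and that $Q_d(t)\le Q_d(0)=1$. Since $|\sin j\vartheta|\le|j||\sin\vartheta|$, it also gives
\[
1-Q_d(t)\le\frac{2t}{d^2}\sum_{k,l=1}^d(k-l)^2=\frac{(d^2-1)t}3 .\qedhere
\]
\end{proof}

\begin{lemma}\label{le:bern}
Let $N\ge1$.
\begin{itemize}
\item[(a)] If $p$ is a real polynomial of degree at most $N$, then $|p(a)|\ge|p(0)|/2$ for some $a$ with $\frac1{5N}\le|a|\le\frac12$.
\item[(b)] If $p$ is a real $\pi$-periodic trigonometric polynomial of degree at most $2N$, then $|p(\vartheta)|\ge|p(0)|/2$ for some $\vartheta$ with $|\sin\vartheta|\ge\frac1{5N}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a): Let $|p|$ attain its maximum $M$ over $[-\frac12,\frac12]$ at $a_0$. If $|a_0|\ge\frac1{5N}$, take $a=a_0$. Otherwise use Bernstein's inequality \cite[Chapter 5]{BE},
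\[
|p'(a)|\le\frac{NM}{\sqrt{1/4-a^2}}\le\frac52NM\qquad\Big(|a|\le\frac15\Big).
\]
It shows that $|p|\ge M/2$ at whichever of $\pm\frac1{5N}$ is nearer to $a_0$.

(b): Let $|p|$ attain its maximum $M$ at $\vartheta_0\in[-\frac\pi2,\frac\pi2]$. Bernstein's inequality for trigonometric polynomials gives $|p'|\le2NM$. As in (a), $|p(\vartheta)|\ge M/2$ for some $\vartheta$ with $\frac1{4N}\le|\vartheta|\le\frac\pi2$. Finally, $\sin\frac1{4N}\ge\frac1{5N}$.
\end{proof}

\end{document}
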